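\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\SC}{SC}
\renewcommand{\succeq}{\succcurlyeq}
\newcommand{\walkmatching}{\textsc{WalkMatching}}
\newcommand{\trusted}{\textsc{TrustedSupport}}

\title{The Metric Distortion of One-Round Peer Selection\\ with Sparse Ballots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A group of $n$ agents in an unknown metric space wants to select a member whose total distance to the others is small. Gkatzelis, Halpern, and Shah showed that a deterministic rule can guarantee \emph{distortion} (approximation ratio) $2$ if every agent ranks all the others. We ask what deterministic rules can guarantee if each agent ranks, and is ranked by, at most $t$ peers, who must be assigned before any ballot is cast.

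For every fixed integer $h\ge2$, we show that the optimal distortion is $2h+o(1)$ when $n^{1/h}\ll t\ll n^{1/(h-1)}$. When $t$ is superpolylogarithmic and subpolynomial in $n$, it is $(2+o(1))\log_t n$. In both ranges, nothing would be gained asymptotically if the agents reported exact distances to their assigned peers. The upper bounds follow from a \emph{sparse ranking-matching lemma}, in which a direct comparison is replaced by a walk with steps of nondecreasing length. They rely on agents ranking each other: if no two agents do, the distortion is at least exponential in $\log_{4t}n$. For shorter ballots we find a phase transition. With $t=(\log n)^\beta$, the optimal distortion is $n^{1-o(1)}$ if $\beta<1/2$, but only $\exp((\log n)^{1-\beta+o(1)})$ if $1/2<\beta<1$.
\end{abstract}

\section{Introduction}\label{sec:intro}

In metric peer selection, a set $V$ of $n$ agents lies in a metric space, and we would like to find an agent $a$ that minimizes $\sum_{i\in V}d(i,a)$. The metric $d$ is hidden, and agents can only rank their peers from nearest to farthest. The \emph{distortion} of a rule is the worst-case ratio between the total distance of the agent it selects and that of the best agent.

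Gkatzelis, Halpern, and Shah~\cite{GHS20} singled out this setting when they settled the optimal deterministic distortion of general elections, a problem posed by Anshelevich, Bhardwaj, and Postl~\cite{ABP15}. Their Ranking-Matching Lemma provides an agent $a$ and a permutation $M$ of $V$ such that each agent $i$ weakly prefers $a$ to $M(i)$. This agent has distortion at most $2$, which they showed to be optimal for deterministic rules as $n$ grows.

This certificate requires an agent who appears on everybody's ballot, and in a large community there may be none. In peer review and peer grading, for example, each participant receives a short list, the work is spread evenly, and all ballots are collected at once~\cite{CKV15}. Whoever is selected has then been seen by only a small fraction of the group. This leads to our question: \emph{How well can a deterministic rule do if each agent ranks only $t$ peers, assigned in advance?} Determinism is what makes the question hard, since a uniformly random agent has expected distortion at most $2$ but may turn out to be a distant outlier.

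Two lines of work give answers when more is allowed. The first allows numerical answers. For every fixed $h\ge2$, one can find a $2h$-approximation from $O(n^{1+1/h})$ distances chosen in advance~\cite{Wu14,Chang15a}, and Chang~\cite{Chang15b} proved that $o(n^{1+1/(h-1)})$ distance queries cannot give a smaller constant, even adaptively. These algorithms add up distances, which rankings do not permit. The second line allows interaction. The Tree Plurality Veto protocol of Chen, Cheng, and Wang~\cite{CCW26} collects top choices and then holds $h$ rounds, in each of which a voter ranks about $n^{1/h}$ winners of the preceding round. It has distortion at most $2h+1$ in general elections, and their induction gives $2h$ in peer selection. We show that in peer selection, one can come arbitrarily close to the factor $2h$ with neither numbers nor interaction.

\subsection{Our Results \& Techniques}

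Let $D(n,t)$ be the optimal distortion of a deterministic one-round rule in which every agent ranks at most $t$ peers and is ranked by at most $t$ peers. Table~\ref{tab} summarizes our bounds. They are asymptotic, and we have not optimized the large constants in the ballot lengths.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Ballot length & $D(n,t)$ & \\
\midrule
$t=\omega(n^{1/h})$ and $t=o(n^{1/(h-1)})$, fixed integer $h\ge2$ & $2h+o(1)$ & Corollary~\ref{cor:long}\\
$t=(\log n)^{\omega(1)}$ and $t=n^{o(1)}$ & $(2+o(1))\log_t n$ & Corollary~\ref{cor:long}\\
$t=(\log n)^\beta$, fixed $\beta\ge1$ & $(\log n)^{\Theta(1)}$ & Corollary~\ref{cor:short}\\
$t=(\log n)^\beta$, fixed $1/2<\beta<1$ & $\exp((\log n)^{1-\beta+o(1)})$ & Corollary~\ref{cor:short}\\
$t=o(\sqrt{\log n})$ & $n^{1-o(1)}$ & Corollary~\ref{cor:short}\\
\bottomrule
\end{tabular}
\caption{The optimal deterministic distortion as $n\to\infty$.}\label{tab}
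\end{table}

Our main tool is the \emph{Sparse Ranking-Matching Lemma}. If two agents rank each other, the distance between them appears on two ballots, so comparisons can be chained from one ballot to the next. In this way the ballots certify that the steps of certain walks have nondecreasing lengths. We assign peers according to an expander of degree $O(n^{1/h})$ and prove that, whatever the ballots are, some agent $a$ reaches almost every agent $i$ by such a walk of $h$ steps. Moreover, these walks can be continued for one more step to \emph{distinct} agents $M(i)$. Hence $d(a,i)\le h\cdot d(i,M(i))$, which gives distortion close to $2h$. The matching lower bound holds even if exact distances are reported. Mutual ranking is essential to this result: without it, the distortion is at least $\frac18\varphi^{\lfloor\log_{4t}n\rfloor}$, where $\varphi$ is the golden ratio.

Below logarithmic ballot length, rankings are much weaker than distances. With exact distances, lists of constant length give distortion $O(\log n)$.\footnote{Query the edges of a bounded-degree expander, and let $\hat d\ge d$ be the resulting shortest-path metric. All pairs can be routed with $O(n\log n)$ flow on each edge~\cite{LR99}. Hence $\sum_{a,i}\hat d(a,i)\le O(n\log n)\sum_e d(e)\le O(n\log n)\sum_i d(i,b)$ for every $b$, and it suffices to select the $a$ that minimizes $\sum_i\hat d(a,i)$.} With rankings, we prove
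\[
D(n,t)\ \ge\ \max\left\{\frac{n-1}{16^{t^2}},\ \frac{n^{1/(2t+2)}}{16}\right\}.
\]
So for $t=o(\sqrt{\log n})$, no rule improves the exponent of the $O(n)$ distortion obtained by ignoring the ballots. Just above this length the situation changes abruptly. A second rule achieves $n^{O((\log t)/t)}$ for $10^4\sqrt{\log n\log\log n}\le t\le\log n$, which is already $\exp(O(\sqrt{\log n\log\log n}))$ at the lower end. It uses long walks to identify agents whose ballots can be trusted, and repeatedly eliminates the agents who lack support on these ballots.

After defining the model in Section~\ref{sec:model}, we prove the main lemma in Section~\ref{sec:lemma}. Sections~\ref{sec:long} and~\ref{sec:short} treat long and short ballots. Further related work and open problems follow in Sections~\ref{sec:related} and~\ref{sec:disc}, and one random graph calculation is deferred to the appendix.

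\section{Model}\label{sec:model}

Let $V=\{1,\dots,n\}$, with $n\ge2$, be a set of \emph{agents} located in a metric space, and let $d(i,j)$ be the distance between the locations of $i$ and $j$. Several agents may share a location. The \emph{social cost} of $a\in V$ is $\SC(a)=\sum_{i\in V}d(i,a)$. Logarithms are to base $2$ unless a base is shown.

\paragraph{Assignments and Ballots.}
An \emph{assignment} gives each agent $i$ a list $L_i\subseteq V\setminus\{i\}$. For an integer $t\ge1$, it has \emph{load} at most $t$ if every list has at most $t$ members and every agent belongs to at most $t$ lists. It is \emph{mutual} if $j\in L_i$ implies $i\in L_j$, and \emph{one-way} if $j\in L_i$ implies $i\notin L_j$. The \emph{assignment graph} joins two agents if either is on the list of the other. With load at most $t$, its degrees are at most $2t$.

The \emph{ballot} of $i$ is a linear order of $L_i\cup\{i\}$ with $i$ first, and a \emph{profile} consists of one ballot per agent. We write $a\succeq_i c$ if $a$ and $c$ are both on this ballot and $a$ is equal to or ranked above $c$. A metric is \emph{consistent} with the profile if $a\succeq_i c$ always implies $d(i,a)\le d(i,c)$. As in~\cite{GHS20}, an agent may order equidistant peers in any way.

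\paragraph{Rules and Distortion.}
A \emph{rule} consists of an assignment and a deterministic map from profiles to agents. Its \emph{distortion} is the least $\gamma$ such that, for every profile and consistent metric, the selected agent $a$ satisfies $\SC(a)\le\gamma\cdot\min_b\SC(b)$. We let $D(n,t)$ be the least distortion of a rule with load at most $t$. It is nonincreasing in $t$. For any two agents,
\begin{equation}\label{eq:trivial}
\SC(a)\le\SC(b)+n\cdot d(a,b)\le(n+1)\SC(b),
\end{equation}
so every rule has distortion at most $n+1$.

\section{Sparse Ranking-Matching Lemma}\label{sec:lemma}

We first describe how an agent can be compared with one who is not on her ballot.

\begin{definition}
A sequence of agents $v_0,v_1,\dots,v_k$, with $k\ge1$, is an \emph{ascending walk} if $v_{j-1}\succeq_{v_j}v_{j+1}$ for all $0<j<k$.
\end{definition}

In every consistent metric, the step lengths $d(v_{j-1},v_j)$ of an ascending walk are nondecreasing. The triangle inequality therefore gives
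\begin{equation}\label{eq:walk}
d(v_0,v_j)\le j\cdot d(v_{k-1},v_k)\qquad\text{for all }j\le k.
\end{equation}

\begin{definition}
The \emph{$h$-step domination graph} of an agent $a$ is the bipartite graph $G_h(a)$ on two copies of $V$ in which $(i,j)$ is an edge if there is an ascending walk $v_0,\dots,v_{h+1}$ with $v_0=a$, $v_h=i$, and $v_{h+1}=j$.
\end{definition}

With complete lists, $G_1(a)$ is the integral domination graph of~\cite{GHS20}, and Corollary~1 of that paper states that $G_1(a)$ has a perfect matching for some $a$. Our extension needs two ingredients: a way to generate many ascending walks, and an expander.

A \emph{ballot graph} is a multigraph whose vertices are labeled by agents, such that the labels of adjacent vertices appear on each other's ballots. Each vertex orders its edges according to how its agent ranks their other ends, with ties broken arbitrarily. For a set of edges $F$ and an integer $s\ge1$, let $T_s(F)$ be the set of edges of $F$ that, at each of their two ends, precede at least $s$ edges of $F$. Let $T_s^k$ denote $k$ applications of this \emph{peeling} operation.

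\begin{lemma}\label{lem:peel}
Let $F$ be a set of edges in a ballot graph with $\nu$ vertices, and let $k\ge1$.
\begin{enumerate}
\item[(i)] $|T_s^k(F)|\ge|F|-ks\nu$, and $F\subseteq F'$ implies $T_s^k(F)\subseteq T_s^k(F')$.
\item[(ii)] Suppose that each vertex of a set $X_0$ is incident to an edge of $T_s^k(F)$. Then there are sets $X_1,\dots,X_k$ such that, for $1\le j\le k$, each vertex of $X_{j-1}$ sends at least $s$ edges to $X_j$, and each vertex of $X_j$ is the end of an ascending walk that starts in $X_0$ and consists of $j$ edges of $F$.
\end{enumerate}
\end{lemma}
\begin{proof}
One peeling removes at most $s$ edges on account of each vertex, and enlarging $F$ can only increase the number of edges that follow a given edge. This proves (i).

For (ii), let $X_j$ consist of the ends of all walks from $X_0$ whose edges $e_1,\dots,e_j$ satisfy $e_i\in T_s^{k-i}(F)$, and in which each edge precedes the next one at the vertex between them. These walks are ascending. A vertex $v\in X_{j-1}$ is incident to an edge of $T_s^{k-j+1}(F)$, which for $j>1$ we take to be the last edge of its walk. At $v$, this edge precedes at least $s$ edges of $T_s^{k-j}(F)$, and all of them lead to $X_j$.
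\end{proof}

For $3\le\Delta\le n$, there is a $\Delta$-regular bipartite multigraph with $n$ vertices on each side whose nontrivial eigenvalues have absolute value at most $2\sqrt{\Delta-1}$~\cite{MSS15}. Such a \emph{Ramanujan} multigraph can be constructed in polynomial time~\cite{Cohen16}. By the expander mixing lemma, the number of edges between sets $X$ and $Y$ on opposite sides satisfies
\begin{equation}\label{eq:mix}
\left|e(X,Y)-\frac{\Delta|X||Y|}{n}\right|\le2\sqrt{\Delta|X||Y|}.
\end{equation}

\begin{lemma}[\textsc{Sparse Ranking-Matching Lemma}]\label{lem:main}
Let $h\ge2$ be an integer, let $\delta\in(0,1/6]$, and set $\Delta=\lceil2^{12}h^2\delta^{-4}n^{1/h}\rceil$. There is a mutual assignment with load at most $2\Delta$ such that, for every profile, the graph $G_h(a)$ of some agent $a$ has a matching of size at least $(1-3\delta)n$.
\end{lemma}
\begin{proof}
If $\Delta>n$, use complete lists. Repeating $a$ at the start of a walk shows that $G_1(a)\subseteq G_h(a)$, so the claim follows from~\cite{GHS20}.

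Otherwise, take a $\Delta$-regular Ramanujan multigraph $H$ on a left and a right copy of $V$. Put two distinct agents on each other's lists if a copy of one is adjacent to a copy of the other. The load is at most $2\Delta$, and every profile makes $H$ a ballot graph. We construct the walks in three stages.

\emph{The last step.} We run a truncated version of Plurality Veto~\cite{KK22}. Initially, all right vertices are standing and all left vertices are unused. While more than $\lceil\delta n\rceil$ vertices are standing and some unused $i$ has a standing neighbor, let $M(i)$ be the standing neighbor that $i$ ranks lowest. Then $M(i)$ ceases to stand and $i$ becomes used.

Let $A$ be the final set of standing vertices. There are also exactly $|A|$ unused vertices. If $|A|>\lceil\delta n\rceil$, no edge joins these two sets, and \eqref{eq:mix} gives $|A|\le2n/\sqrt\Delta\le\delta n$, a contradiction. Since $\delta n\ge\delta\Delta\ge1$, we get $|A|=\lceil\delta n\rceil\le2\delta n$. The map $M$ is injective, and
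\begin{equation}\label{eq:veto}
v\succeq_i M(i)\qquad\text{for every used $i$ and every neighbor $v\in A$ of $i$.}
\end{equation}

\emph{The first $h-1$ steps.} Let $r=\lceil\delta\Delta/4\rceil\le\delta\Delta/2$, and let $F$ consist of the first $r$ edges of each vertex of $A$. Then $|F|\ge\delta^2\Delta n/4$. Set
\[
s=\left\lfloor\frac{\delta^2\Delta}{8h}\right\rfloor\ge\frac{\delta^2\Delta}{16h}.
\]
Since $(h-1)s\cdot2n<|F|$, Lemma~\ref{lem:peel}(i) shows that $T_s^{h-1}(F)$ contains an edge. Let $a$ be its right end if $h-1$ is even, and its left end otherwise. Apply Lemma~\ref{lem:peel}(ii) with $X_0=\{a\}$. The resulting sets alternate between the two sides, and $X_{h-1}\subseteq A$. By \eqref{eq:mix},
\[
s|X_{j-1}|\le\frac{\Delta|X_{j-1}||X_j|}{n}+2\sqrt{\Delta|X_{j-1}||X_j|}.
\]
One of the two terms on the right is at least half of the left side, so
\[
|X_j|\ge\min\left\{\frac{sn}{2\Delta},\ \frac{s^2}{16\Delta}|X_{j-1}|\right\}.
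\]
The choice of $\Delta$ ensures that $s^2/(16\Delta)\ge n^{1/h}$, that $s>32/\delta$, and that $\delta\Delta>16n^{1/h}$. Writing $X=X_{h-1}$, we obtain
\begin{equation}\label{eq:X}
|X|\ge\min\left\{\frac{sn}{2\Delta},\ n^{1-1/h}\right\}>\frac{16n}{\delta\Delta}.
\end{equation}

\emph{The connecting step.} Let $Z$ be the set of left vertices all of whose edges to $X$, if any, lie in $F$. Then $e(Z,X)\le r|X|\le\delta\Delta|X|/2$. Suppose that $|Z|\ge\delta n$. Then $\mu=\Delta|X||Z|/n$ satisfies $\mu\ge\delta\Delta|X|>16n$ by \eqref{eq:X}, and \eqref{eq:mix} yields
\[
e(Z,X)\ge\mu-2\sqrt{\mu n}>\mu/2\ge\delta\Delta|X|/2.
\]
This is a contradiction, so $|Z|<\delta n$.

Now consider a used vertex $i\notin Z$. It is joined to some $v\in X$ by an edge outside $F$. There is an ascending walk with $h-1$ edges from $a$ to $v$ whose last edge is in $F$, and at $v$ the edges of $F$ precede all others. The walk thus remains ascending when we append $i$, and by \eqref{eq:veto} also when we then append $M(i)$. Hence $(i,M(i))$ is an edge of $G_h(a)$. There are at least $n-2\delta n-\delta n$ such vertices $i$, and their edges form a matching.
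\end{proof}

\begin{definition}[Rule \walkmatching]
Given $h$ and $\delta$, \walkmatching{} uses the assignment of Lemma~\ref{lem:main} and selects an agent $a$ for which $G_h(a)$ has a matching of size at least $(1-3\delta)n$.
\end{definition}

The rule runs in time polynomial in $n$ and $h$, because each $G_h(a)$ can be computed by dynamic programming over the last two agents of a walk.

\section{The Distortion of Long Ballots}\label{sec:long}

Given the matching, the distortion bound follows by extending the calculation in~\cite{GHS20} to account for the longer walks and the unmatched agents.

\begin{theorem}\label{thm:upper}
For every integer $h\ge2$ and every $\delta\in(0,1/6]$, \walkmatching{} has load $O(h^2\delta^{-4}n^{1/h})$ and distortion at most $2h(1+8\delta)$.
\end{theorem}
\begin{proof}
Let $a$ be the selected agent, let $\{(i,M(i)):i\in I\}$ be its matching, and let $b$ be any agent. Then
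\begin{align*}
\sum_{i\in I}d(i,a)&\le h\sum_{i\in I}d(i,M(i)) &&(\because\text{ inequality \eqref{eq:walk}})\\
&\le h\sum_{i\in I}\big(d(i,b)+d(M(i),b)\big) &&(\because\text{ triangle inequality})\\
&\le h\sum_{i\in I}d(i,b)+h\SC(b). &&(\because M\text{ is injective})
\end{align*}
In particular, $|I|\cdot d(a,b)\le\sum_{i\in I}(d(i,a)+d(i,b))\le(2h+1)\SC(b)$. For $i\notin I$ we use $d(i,a)\le d(i,b)+d(a,b)$. Altogether,
\[
\SC(a)\le2h\SC(b)+\frac{n-|I|}{|I|}(2h+1)\SC(b)\le\big(2h+6\delta(2h+1)\big)\SC(b)\le2h(1+8\delta)\SC(b).\qedhere
\]
\end{proof}

The factor $2h$ cannot be improved until the lists are long enough for walks of $h-1$ steps to reach a sizable part of the group. For fixed $h$, this follows from Chang's theorem~\cite{Chang15b}. We also need growing $h$, so we give a short nonadaptive version of his construction, which plants a good agent far from the selected one.

\begin{theorem}\label{thm:lower}
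Let $h\ge2$ be an integer, let $\eta\in(0,1/7]$, and suppose that $n\ge t^{h-1}(2h/\eta)^h$. Every rule whose lists have length at most $t$ has distortion at least $2h(1-7\eta)$. This holds even if an agent may belong to any number of lists and agents report exact distances to the members of their lists.
\end{theorem}
\begin{proof}
Let $K=2th/\eta$, so that $K^{h-1}\le\eta n/(2h)$. Call an agent a \emph{hub} if her degree in the assignment graph exceeds $K$. There are at most $2tn/K=\eta n/h$ hubs. Report length $h$ for every edge that touches a hub and length $1$ for every other edge, and let $a$ be the selected agent.

For a non-hub $v$, let $\rho(v)$ be the minimum of $h$ and the number of edges on a shortest hub-free path from $a$ to $v$. If there is no such path, as is the case when $a$ is a hub, let $\rho(v)=h$. Let $Z$ be the set of non-hubs with $\rho(v)=h$. At most $1+K+\dots+K^{h-1}\le\eta n/h$ non-hubs lie outside $Z$, so $|V\setminus Z|\le2\eta n/h$. Fix $b\in Z$, and obtain $Z'$ from $Z$ by removing $b$ and its neighbors.

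For $u\ne v$, set $d(u,v)=h$ if one of them is a hub, and $d(u,v)=\max\{1,|\rho(u)-\rho(v)|\}$ otherwise. This is a metric. Now lower $d(b,v)$ to $1/2$ for each $v\in Z'$. Every affected triangle has sides $(1/2,1/2,1)$, or $(1/2,x,x)$ with $x\ge1$, so we still have a metric. It agrees with all reported lengths. Finally,
\[
\SC(a)\ge h|Z|\ge(1-\eta)hn\qquad\text{and}\qquad\SC(b)\le\frac n2+h\left(\frac{2\eta n}{h}+K\right)\le\left(\frac12+3\eta\right)n.
\]
The ratio is at least $2h(1-\eta)/(1+6\eta)\ge2h(1-7\eta)$.
\end{proof}

\begin{corollary}\label{cor:long}
If $h\ge2$ is a fixed integer, $t=\omega(n^{1/h})$, and $t=o(n^{1/(h-1)})$, then $D(n,t)=2h+o(1)$. If $t=(\log n)^{\omega(1)}$ and $t=n^{o(1)}$, then $D(n,t)=(2+o(1))\log_t n$.
\end{corollary}
\begin{proof}
For the first claim, apply Theorems~\ref{thm:upper} and~\ref{thm:lower} with arbitrarily small constants $\delta$ and $\eta$. For the second, let $\delta=\eta=1/\log n$. Theorem~\ref{thm:upper} with $h=\lceil\log n/\log(t/\log^7n)\rceil$ uses load $O(t/\log n)$, and Theorem~\ref{thm:lower} applies with $h=\lfloor\log n/\log(t\log^3n)\rfloor$. Both values of $h$ are $(1+o(1))\log_t n$.
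\end{proof}

\subsection{The Role of Mutual Ranking}

An organizer may wish to prevent two agents from evaluating each other. We show that this has an exponential cost in distortion. The following lemma, which we use again in Section~\ref{sec:short}, builds a metric from edge lengths that vary slowly.

\begin{lemma}\label{lem:extend}
Let $y:V\to\mathbb R_{>0}$, and give each edge $uv$ of the assignment graph a length $w(uv)$ with $\max\{y(u),y(v)\}\le w(uv)\le y(u)+y(v)$. Then $w$ extends to a metric in which every agent $a$ satisfies
\[
\frac{\SC(a)}{\min_b\SC(b)}\ge\frac{n\cdot y(a)}{4\sum_v y(v)}.
\]
\end{lemma}
\begin{proof}
Set $d(u,v)=y(u)+y(v)$ for distinct nonadjacent agents. For distinct $u,z,v$ we have $d(u,z)+d(z,v)\ge y(u)+y(v)\ge d(u,v)$, so $d$ is a metric. Further, $\SC(a)\ge(n-1)y(a)\ge ny(a)/2$, while an agent $b$ that minimizes $y$ has $\SC(b)\le2\sum_vy(v)$.
\end{proof}

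\begin{theorem}\label{thm:oneway}
Every rule with a one-way assignment of load at most $t$ has distortion at least $\varphi^h/8$, where $h=\lfloor\log_{4t}n\rfloor$ and $\varphi=(1+\sqrt5)/2$.
\end{theorem}
\begin{proof}
Let $a$ be the agent selected on an arbitrary profile. Let $\rho(v)$ be the minimum of $h$ and the distance from $a$ to $v$ in the assignment graph, and let $y(v)=\varphi^{-\rho(v)}$. For $c\in L_u$, set $w(uc)=\varphi\cdot y(u)$. This is well defined because the assignment is one-way. Since $y(u)/\varphi\le y(c)\le\varphi y(u)$ and $\varphi=1+1/\varphi$, Lemma~\ref{lem:extend} applies. Each agent is equidistant from all members of her list, so the metric is consistent with the profile. At most $(2t)^h\le n2^{-h}$ agents have $\rho(v)<h$. Hence $\sum_vy(v)\le2n\varphi^{-h}$, and the bound follows from $y(a)=1$.
\end{proof}

\section{The Distortion of Short Ballots}\label{sec:short}

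When $t$ is well below $\log n$, it can happen that no agent reaches more than $2^{O(t)}$ others by ascending walks, as we will see in the proof of Theorem~\ref{thm:edge}. We then need a second kind of inference. If $a\succeq_u c$, then for every agent $b$,
\begin{equation}\label{eq:support}
d(a,b)\le d(u,b)+d(u,c)\le2d(u,b)+d(c,b).
\end{equation}
So if $a$ is far from the optimum $b$, then $u$ or $c$ is far as well. An agent shares a list with about $t^2$ others, and this will let us chain about $t^2/\log t$ inferences of the form \eqref{eq:support}. A naive chain loses a factor of $3$ at every link. We lose much less by listening only to agents $u$ at which long ascending walks start.

\begin{theorem}\label{thm:short}
For all sufficiently large $n$ and all $t$ with $10^4\sqrt{\log n\log\log n}\le t\le\log n$, we have $D(n,t)\le n^{O((\log t)/t)}$.
\end{theorem}

\subsection{The \trusted{} Rule}

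Fix $n$ and $t$ as in the theorem, and set
\[
J=\lceil\log n\rceil,\qquad m=\left\lfloor\frac{n}{20J}\right\rfloor,\qquad k=\left\lfloor\frac{t}{800}\right\rfloor,\qquad\ell=2k,\qquad N=\frac{n}{t^6}.
\]
Appendix~\ref{app} shows that a random graph has the following properties with high probability.

\begin{lemma}\label{lem:graph}
There is a simple graph on $V$ such that:
\begin{enumerate}
\item[(a)] the set $W_0$ of vertices of degree at most $t$ has size at least $0.9n$;
\item[(b)] every set of at least $0.8n$ vertices spans at least $tn/8$ edges;
\item[(c)] every set $S$ of at most $n/t^4$ vertices spans at most $3|S|/2$ edges;
\item[(d)] if $U,P_1,\dots,P_J$ are pairwise disjoint, $|U|\ge n/20$, and $|P_i|=m$ for all $i$, then there are more than $24n$ pairs $(u,i)$ for which $u\in U$ has at least two neighbors in $P_i$.
\end{enumerate}
\end{lemma}

Fix one such graph and restrict it to $W_0$; from now on, neighbors are taken in this restriction. Each agent in $W_0$ ranks her neighbors, and the other agents have empty lists. This assignment is mutual and has load at most $t$. For $W\subseteq W_0$, let $E(W)$ be the set of edges inside $W$, and let $U(W)$ be the set of agents incident to an edge of $T_{24}^{\ell}(E(W))$. We think of these agents as \emph{trusted}. By Lemma~\ref{lem:peel}(i), $W\subseteq W'$ implies $U(W)\subseteq U(W')$.

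\begin{definition}[Rule \trusted]
The rule processes the profile in steps $j=0,\dots,J-1$. In step $j$, each $u\in U(W_j)$ \emph{supports} all members of $L_u\cap W_j$ except the one she ranks lowest. The set $W_{j+1}$ consists of the agents with at least $24$ supporters in this step. The rule selects any member of $W_J$.
\end{definition}

We first check that there is an agent to select.

\begin{lemma}
For every profile, $|W_J|\ge0.8n$.
\end{lemma}
\begin{proof}
Otherwise, there is some $j<J$ with $|W_j|\ge0.8n>|W_{j+1}|$. By (b) and Lemma~\ref{lem:peel}(i), at least $tn/8-24\ell n\ge tn/16$ edges of $E(W_j)$ survive the peeling. All degrees are at most $t$, so $|U(W_j)|\ge n/8$.

More than $n/10$ agents are eliminated in steps $0,\dots,j$. Divide the agents eliminated in each step into blocks of size $m$, discarding fewer than $m$ per step. Since $Jm\le n/20$, we obtain at least $J$ blocks. Keep $J$ of them, and let $U$ consist of the members of $U(W_j)$ outside these blocks. Then $|U|\ge n/8-n/20\ge n/20$.

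Suppose that $u\in U$ has two neighbors in a block that was eliminated in step $i$. As $u\in U(W_j)\subseteq U(W_i)$, she supported the higher-ranked of the two in that step. An agent has at most $23$ supporters in the step in which she is eliminated. There are thus at most $23n$ such pairs of an agent $u$ and a block, which contradicts (d).
\end{proof}

To bound the distortion, we use two consequences of (c).

\begin{lemma}\label{lem:sparse}
Let $X,Y,B\subseteq W_0$.
\begin{enumerate}
\item[(i)] If $|Y|\le n/(2t^4)$ and every member of $X$ has at least $24$ neighbors in $Y$, then $|X|\le|Y|/2$.
\item[(ii)] If $|B|\le N$ and $Q$ is the set of agents with at least two neighbors in $B$, then at most $|B|/4$ members of $B$ have at least $24$ neighbors in $Q$.
\end{enumerate}
\end{lemma}
\begin{proof}
If (i) fails, choose $X'\subseteq X$ with $|Y|/2<|X'|\le|Y|$. The set $X'\cup Y$ has at most $n/t^4$ vertices and fewer than $3|X'|$, yet it spans at least $12|X'|$ edges. This contradicts (c).

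For (ii), let $e_1$ be the number of edges inside $B$, and $e_2$ the number between $B$ and $Q\setminus B$. Then $|Q\setminus B|\le e_2/2$ and $|B\cup Q|\le(t+1)N\le n/t^4$. By (c), $e_1+e_2\le\frac32(|B|+e_2/2)$, that is, $4e_1+e_2\le6|B|$. Summed over the members of $B$, the number of neighbors in $Q$ is at most $2e_1+e_2\le6|B|$, and the claim follows.
\end{proof}

Now fix a consistent metric and an optimal agent $b$, and write $x_v=d(v,b)$. The next lemma shows that distant agents are exponentially rarer among the trusted ones.

\begin{lemma}\label{lem:trust}
Let $W\subseteq W_0$ and $\theta\ge0$. If at most $z\le N$ members of $W$ have $x_v>\theta$, then at most $(t+1)2^{-\ell}z$ members of $U(W)$ have $x_v>(2\ell+1)\theta$.
\end{lemma}
\begin{proof}
Let $X_0$ be the set of the latter agents, and obtain $X_1,\dots,X_\ell$ from Lemma~\ref{lem:peel}(ii) with $F=E(W)$. Each member of $X_\ell$ is the end of an ascending walk $v_0,\dots,v_\ell$ in $W$ with $v_0\in X_0$. By \eqref{eq:walk},
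\[
(2\ell+1)\theta<x_{v_0}\le\ell\,(x_{v_{\ell-1}}+x_{v_\ell})+x_{v_\ell},
\]
so $x_{v_{\ell-1}}>\theta$ or $x_{v_\ell}>\theta$. Hence $|X_\ell|\le(t+1)z\le n/(2t^4)$. Applying Lemma~\ref{lem:sparse}(i) for $j=\ell,\dots,1$ in turn gives $|X_{j-1}|\le|X_j|/2$, and therefore $|X_0|\le2^{-\ell}|X_\ell|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:short}]
If $\SC(b)=0$, every agent is optimal, so assume $\SC(b)>0$. Write $j'=\max\{j-k,0\}$, and define
\[
\theta_0=\frac{t^6\SC(b)}{n},\qquad\theta_{j+1}=\theta_j+(4\ell+2)\theta_{j'}\quad(j\ge0).
\]
For $j\le J$, let $B_j=\{v\in W_j:x_v>\theta_j\}$. These sets are decreasing. We prove by induction that $|B_j|\le2^{-j}N$. For $j=0$, this is Markov's inequality.

Assume the bound up to $j$, and let $Y$ be the set of $u\in U(W_j)$ with $x_u>(2\ell+1)\theta_{j'}$. Since $U(W_j)\subseteq U(W_{j'})$, Lemma~\ref{lem:trust} gives
\[
|Y|\le(t+1)2^{-2k}2^{-j'}N\le(t+1)2^{-k}2^{-j}N.
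\]
For large $n$ we have $t(t+1)2^{-k}\le1/4$, so at most $2^{-j}N/4$ agents have a neighbor in $Y$.

Consider an agent $a\in B_{j+1}$ with no neighbor in $Y$, and one of her supporters $u$ in step $j$. There is an agent $c\in L_u\cap W_j$ other than $a$ with $a\succeq_u c$. By \eqref{eq:support},
\[
x_c\ge x_a-2x_u>\theta_{j+1}-(4\ell+2)\theta_{j'}=\theta_j.
\]
Thus $u$ has two neighbors in $B_j$, namely $a$ and $c$. As $a$ has at least $24$ supporters, Lemma~\ref{lem:sparse}(ii) shows that there are at most $|B_j|/4$ such agents $a$. Adding the two counts gives $|B_{j+1}|\le2^{-j-1}N$, which completes the induction.

Since $2^{-J}N<1$, the set $B_J$ is empty, and the selected agent $a$ has $x_a\le\theta_J$. For an integer $r\ge0$ and $rk\le j<(r+1)k$ we have $j'\le rk$, so
\[
\theta_{(r+1)k}\le\big(1+k(4\ell+2)\big)\theta_{rk}\le t^2\theta_{rk}.
\]
By \eqref{eq:trivial}, $\SC(a)\le\SC(b)+n\theta_J\le(1+t^{6+2\lceil J/k\rceil})\SC(b)$. Because $t\le\log n$, this factor is $t^{O((\log n)/t)}=n^{O((\log t)/t)}$.
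\end{proof}

\subsection{Lower Bounds}

We now show that both the exponent and the range of $t$ in Theorem~\ref{thm:short} are nearly optimal. For the exponent, we use a profile with few ascending walks.

\begin{theorem}\label{thm:edge}
For all $n\ge2$ and $t\ge1$, $D(n,t)\ge n^{1/(2t+2)}/16$.
\end{theorem}
\begin{proof}
Fix a rule with load at most $t$. By Vizing's theorem, its assignment graph has a proper edge coloring with colors $1,\dots,q$, where $q=2t+1$. Let every agent rank her list by increasing edge color, and let $a$ be the selected agent. Call a walk \emph{rising} if its colors strictly increase. Such a walk is determined by its first vertex and its set of colors. Let $S_0=\{a\}$, and let $S_{j+1}$ consist of the ends of the rising walks from $S_j$, including the walks with no edges. Then $S_j\subseteq S_{j+1}$ and $|S_j|\le2^{qj}$.

Let $K=\lfloor(\log n)/(q+1)\rfloor$. For a vertex $v$, let $\lambda(v)$ be the least $j<K$ with $v\in S_j$. For an edge $e$, let $\lambda(e)$ be the least $j<K$ such that $e$ lies on a rising walk from $S_j$. In both cases the value is $K$ if there is no such $j$. We make two observations.

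First, if $v$ is an end of $e$, then $\lambda(e)\le\lambda(v)\le\lambda(e)+1$. This is because a single edge is a rising walk, and all vertices of a rising walk from $S_j$ lie in $S_{j+1}$. Second, if $e$ and $e'$ meet at $v$ and $e'$ has the larger color, then $\lambda(e')\le\lambda(e)$. Indeed, a rising walk through $e$ visits $v$ just before or just after $e$, and we may stop it there and continue along $e'$.

Set $y(v)=2^{-\lambda(v)}$ and $w(e)=2^{-\lambda(e)}$. By the first observation, $y(v)\le w(e)\le2y(v)$ at both ends of $e$, so Lemma~\ref{lem:extend} applies. By the second, the resulting metric is consistent with the profile. We have $y(a)=1$ and $\sum_vy(v)\le2^{qK}+n2^{-K}\le2n2^{-K}$. The distortion is therefore at least $2^K/8\ge n^{1/(2t+2)}/16$.
\end{proof}

For the range of $t$, we let all agents follow one common ranking. We choose this ranking so that every agent belongs to a small group that could be far from everybody else.

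\begin{lemma}\label{lem:order}
Let $k\ge0$. The vertices of any graph with maximum degree less than $2^k$ can be ordered so that each vertex reaches at most $g_k=2^{2^{k+1}-k-2}$ vertices, itself included, by paths that only move forward in the order.
\end{lemma}
\begin{proof}
For $k=0$ there are no edges, and $g_0=1$. For $k\ge1$, take a maximum cut. Every vertex has at most half of its neighbors in its own part, so both parts induce graphs with maximum degree less than $2^{k-1}$. Order them inductively and place one before the other. A forward path crosses the cut at most once. Hence each vertex reaches at most $g_{k-1}+g_{k-1}(2^k-1)g_{k-1}\le2^kg_{k-1}^2=g_k$ vertices.
\end{proof}

\begin{theorem}\label{thm:vertex}
For all $n\ge2$ and $t\ge1$, $D(n,t)\ge(n-1)/16^{t^2}$.
\end{theorem}
\begin{proof}
Fix a rule with load at most $t$, and join two agents if they belong to a common list. This graph has maximum degree at most $t(t-1)$. Order the agents by Lemma~\ref{lem:order}, using the $k$ with $t^2\le2^k<2t^2$. Let everyone rank her list in this order, and let $a$ be the selected agent. The set $R$ of agents that $a$ reaches by forward paths has size at most $16^{t^2}$. If $R=V$, the claimed bound is below $1$, so assume that there is an agent $b\notin R$.

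Place all agents outside $R$ at one point, and place each member of $R$ at distance $1$ from every other agent. Members of $R$ are indifferent among their peers. On any other agent's list, everyone ranked below a member of $R$ is also in $R$. The metric is thus consistent with the profile, and $\SC(a)=n-1$ while $\SC(b)=|R|$.
\end{proof}

\begin{corollary}\label{cor:short}
If $t=o(\sqrt{\log n})$, then $D(n,t)=n^{1-o(1)}$. If $t=\lceil(\log n)^\beta\rceil$ for a fixed $\beta$, then $D(n,t)=\exp((\log n)^{1-\beta+o(1)})$ for $1/2<\beta<1$, and $D(n,t)=(\log n)^{\Theta(1)}$ for $\beta\ge1$.
\end{corollary}
\begin{proof}
The first claim follows from Theorem~\ref{thm:vertex} and \eqref{eq:trivial}, and the second from Theorems~\ref{thm:short} and~\ref{thm:edge}. For $\beta\ge1$, Theorem~\ref{thm:short} gives $D(n,t)\le D(n,\lfloor\log n\rfloor)\le(\log n)^{O(1)}$, and Theorem~\ref{thm:lower} applies with $\eta=1/14$ and some $h=\Omega(\log n/\log\log n)$.
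\end{proof}

\section{Other Related Work}\label{sec:related}

Several papers study metric distortion with incomplete ballots in general elections. Kempe~\cite{Kempe20} proved that deterministic one-round rules have distortion $\Omega(m/b)$ with $m$ candidates when all voters use the same $b$-bit ballot format. Anagnostides, Fotakis, and Patsilinakos~\cite{AFP22} and Ebadian, Halpern, and Micha~\cite{EHM24} considered partial rankings and elicited pairwise comparisons. Our ballots differ from agent to agent, and our rules use the fact that the candidates vote too.

With complete rankings, Cembrano and Shahkarami~\cite{CS25} studied the selection of committees of peers, and Hajiaghayi and Mahdavi~\cite{HM26} obtained randomized distortion $7/4$ for a single peer. The latter paper also uses walks with monotone step lengths to analyze ordinal spanning tree algorithms, and credits this idea to Ghassemi, Seddighin, and Seddighin.

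Monotone walks in edge-ordered graphs are a classical subject~\cite{GK73,BKPSTW20}, and our peeling operation is a variant of the edge-deletion arguments used there. That literature typically seeks one long walk, whereas Lemma~\ref{lem:main} needs short walks that share their first vertex and end in a nearly perfect matching. Expanders have also long served to choose comparisons in advance when all comparisons refer to a single linear order~\cite{Pip87}.

\section{Discussion}\label{sec:disc}

In the ranges of Corollary~\ref{cor:long}, one round of mutual rankings is asymptotically as informative as one round of exact distances. For $t=o(\sqrt{\log n})$, rankings leave the distortion nearly linear, although distances would make it logarithmic.

Some gaps remain. The transition from nearly linear to subpolynomial distortion is located only up to a factor of $O(\sqrt{\log\log n})$ in $t$. Above it, the exponents in Theorems~\ref{thm:short} and~\ref{thm:edge} differ by a factor of $O(\log t)$. The assignment used by \trusted{} comes from the probabilistic method, and an explicit one would be preferable. Finally, Theorems~\ref{thm:oneway}, \ref{thm:edge}, and~\ref{thm:vertex} assume that no agent belongs to more than $t$ lists. Theorem~\ref{thm:lower} shows that dropping this assumption does not change Corollary~\ref{cor:long}, but we do not know the optimal distortion of very short ballots when a few agents may be ranked by many.

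\appendix
\section*{Appendix}
\section{Proof of Lemma~\ref{lem:graph}}\label{app}

\begin{proof}
Include each edge independently with probability $p=t/(2n)$. Note that $t\to\infty$ with $n$. We show that each property fails with probability $o(1)$.

(a) By the Chernoff bound, a vertex has degree greater than $t$ with probability at most $e^{-t/6}$. The claim follows from Markov's inequality.

(b) A set of at least $0.8n$ vertices spans at least $(0.16-o(1))tn$ edges in expectation. It spans fewer than $tn/8$ with probability $e^{-\Omega(tn)}$, and there are at most $2^n$ such sets.

(c) Let $1\le z\le n/t^4$ and $q=\lceil3z/2\rceil$. The probability that some $z$ vertices span at least $q$ edges is at most
\[
\binom nz\left(\frac{ez^2p}{2q}\right)^q\le\left(\frac{en}{z}\right)^z\left(\frac{etz}{6n}\right)^{3z/2}\le\left(t^{3/2}\sqrt{z/n}\right)^z\le t^{-z/2},
\]
where we used $etz/(6n)<1$ and $e(e/6)^{3/2}<1$. The sum over $z$ is $o(1)$.

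(d) Fix $U,P_1,\dots,P_J$. The events that $u$ has at least two neighbors in $P_i$ depend on disjoint sets of vertex pairs, so they are independent. For large $n$ we have $t/(50J)\le mp\le1/40$, so each event has probability at least
\[
\binom m2p^2(1-p)^{m-2}\ge\frac{(mp)^2}{4}\ge\frac{t^2}{10^4J^2}.
\]
The expected number $\mu$ of events that occur thus satisfies $\mu\ge nt^2/(2\cdot10^5J)\ge250\,n\log\log n$. By the Chernoff bound, the probability that at most $24n\le\mu/2$ of them occur is at most $e^{-\mu/8}\le e^{-31n\log\log n}$. There are at most $(J+2)^n\le e^{n\log\log n}$ choices of the sets, and a union bound completes the proof.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{AFP22} I. Anagnostides, D. Fotakis, and P. Patsilinakos. Metric-distortion bounds under limited information. \emph{Journal of Artificial Intelligence Research}, 74:1449--1483, 2022.
\bibitem{ABP15} E. Anshelevich, O. Bhardwaj, and J. Postl. Approximating optimal social choice under metric preferences. In \emph{AAAI}, 2015.
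\bibitem{BKPSTW20} M. Buci\'c, M. Kwan, A. Pokrovskiy, B. Sudakov, T. Tran, and A. Z. Wagner. Nearly-linear monotone paths in edge-ordered graphs. arXiv:1809.01468, 2018.
\bibitem{CKV15} I. Caragiannis, G. A. Krimpas, and A. A. Voudouris. Aggregating partial rankings with applications to peer grading in massive online open courses. In \emph{AAMAS}, 2015.
\bibitem{CS25} J. Cembrano and G. Shahkarami. Metric distortion in peer selection. arXiv:2502.21084, 2025.
\bibitem{Chang15a} C.-L. Chang. A deterministic sublinear-time nonadaptive algorithm for metric 1-median selection. arXiv:1502.06764, 2015.
\bibitem{Chang15b} C.-L. Chang. Metric 1-median selection: Query complexity vs.\ approximation ratio. arXiv:1509.05662, 2015.
\bibitem{CCW26} G. Chen, Y. Cheng, and A. Wang. Tree Plurality Veto: Voting in few rounds with efficient communication and low metric distortion. arXiv:2610.24456, 2026.
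\bibitem{Cohen16} M. B. Cohen. Ramanujan graphs in polynomial time. In \emph{FOCS}, 2016.
\bibitem{EHM24} S. Ebadian, D. Halpern, and E. Micha. Metric distortion with elicited pairwise comparisons. In \emph{IJCAI}, 2024.
\bibitem{GHS20} V. Gkatzelis, D. Halpern, and N. Shah. Resolving the optimal metric distortion conjecture. In \emph{FOCS}, 2020. arXiv:2004.07447.
\bibitem{GK73} R. L. Graham and D. J. Kleitman. Increasing paths in edge ordered graphs. \emph{Periodica Mathematica Hungarica}, 3:141--148, 1973.
\bibitem{HM26} M. Hajiaghayi and M. Mahdavi. Ordinal graph optimization: Minimum spanning trees, minimum cuts, and maximum cuts. arXiv:2612.31472, 2026.
\bibitem{Kempe20} D. Kempe. Communication, distortion, and randomness in metric voting. In \emph{AAAI}, 2020.
\bibitem{KK22} F. E. Kizilkaya and D. Kempe. Plurality Veto: A simple voting rule achieving optimal metric distortion. In \emph{IJCAI}, 2022.
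\bibitem{LR99} T. Leighton and S. Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. \emph{Journal of the ACM}, 46(6):787--832, 1999.
\bibitem{MSS15} A. W. Marcus, D. A. Spielman, and N. Srivastava. Interlacing families IV: Bipartite Ramanujan graphs of all sizes. In \emph{FOCS}, 2015.
\bibitem{Pip87} N. Pippenger. Sorting and selecting in rounds. \emph{SIAM Journal on Computing}, 16(6):1032--1038, 1987.
\bibitem{Wu14} B. Y. Wu. On approximating metric 1-median in sublinear time. \emph{Information Processing Letters}, 114(4):163--166, 2014.
\end{thebibliography}

\end{document}
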